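# The Exact Gradient Conflict Threshold for Task Conflicts in Dynamically Weighted Convex Multi-task Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient conflict is widely blamed for negative transfer in multi-task learning. Chai et al. support this view with an observed correlation between the gradient conflict degree (GCD) and the task conflict intensity (TCI). We determine when bounds on GCD control TCI, for smooth convex losses, exact gradients, small steps, and task weights that vary arbitrarily in $[1,R]$. To a table of bounds $GCD_{ij}\le 1+c_{ij}$ with $c_{ij}\ge0$ we attach an explicit eigenvalue $\rho$. If $\rho<1$, the total TCI decreases to zero along every run that respects the table. If $\rho>1$ and $R>1$, there are tasks and runs that respect the table at every step and multiply the total TCI by a power of the training horizon. Faster than polynomial growth is impossible. For a common bound on all pairs of $K$ tasks, the critical degree is**

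$$GCD^*=1+\frac{2}{K-2+\sqrt{K^2+\lfloor K^2/4\rfloor\,(R-1)^2/R}}.$$

**We also find the exact threshold for MoCoGrad, with its momentum and with corrections summed over conflicting partners, when $K\ge3$ and only one pair of tasks conflicts appreciably. The critical case $\rho=1$ is not decided.**

***Index Terms*—multi-task learning, gradient conflict, negative transfer, dynamic weighting**

## I. Introduction

Multi-task learning (MTL) trains one model for several tasks, and the shared model is often worse on a task than a model trained for that task alone. The usual explanation is that task gradients point in opposing directions. Many optimizers therefore monitor the angles between gradients and change each task's contribution during training.

Chai et al. [1] made this explanation quantitative. They measure the damage to a task by its *task conflict intensity* (TCI) and the opposition of two gradients by their *gradient conflict degree* (GCD). They observe that the two are correlated, and they propose MoCoGrad, which adds a momentum correction whenever $GCD>1$.

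Two questions remain.

1. GCD is a local, scale-free measurement, whereas TCI is an outcome of the whole run. Which levels of GCD guarantee anything about TCI?
2. An optimizer that changes the task weights no longer descends a fixed objective. Can this intervention itself create task conflict?

We answer both for smooth convex tasks and bounded weights. The main contributions are as follows.

- We introduce the *conflict radius* $\rho$, an eigenvalue computed from upper bounds on the pairwise conflicts and the weight ratio $R$. If $\rho<1$ and the step is small, the total TCI decreases to zero (**Theorem 1**).
- Our main result is the converse, for every number of tasks, every such table of bounds and every $R>1$. If $\rho>1$, the total TCI can grow from at most $1$ to a power of the horizon while all the bounds hold (**Theorem 2**). This needs no noise and occurs at arbitrarily small step sizes. So the worst-case amplification jumps from exactly $1$ to unbounded.
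- We show that MoCoGrad has the same kind of transition when there are at least three tasks and one dominant conflicting pair, and we locate it exactly (**Theorem 3**).

The threshold is the point at which a single small step can first increase the total loss. One might expect convexity to keep such increases from accumulating, at least near the threshold. Theorem 2 shows that it does not.

## II. Related Work

### A. Gradient Conflict and Negative Transfer

PCGrad [2] and GradVac [3] modify gradients according to their cosines, and DWA [4] changes weights according to the losses. Hu et al. [5] give a unified convergence analysis of gradient aggregation. Empirical studies have questioned both the benefit of such methods [6] and whether gradient conflict explains transfer [7], [8].

The closest positive result is the analysis of PiKE [9]. It obtains descent for a weighted mixture of tasks when all cosines exceed a negative constant of order $1/K$. Theorem 1 is an argument of that type, with the exact constant and a separate bound for each pair. The two-task constant $2\sqrt R/(1+R)$ is familiar from the Kantorovich inequality.

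On the negative side, Zhou et al. [10] show that gradient manipulation can fail under sampling noise. Boudou et al. [11] study how non-affine aggregation destroys the monotonicity of convex gradients. We know of no earlier converse giving unbounded TCI under prescribed bounds on GCD.

### B. Last-Iterate Analysis

Lemma 3 specifies a trajectory by its Gram matrix and then interpolates convex functions through it. This method comes from performance estimation [12]. Maxima of affine functions also underlie the last-iterate lower bounds in [13], [14]. Proposition 1 applies the moving-comparator argument of Zamani and Glineur [14], which Attia et al. [15] and Garrigos et al. [16] used to obtain similar polynomial factors for SGD. We claim no novelty for that argument.

## III. Task Conflicts Analysis in MTL

### A. Problem Formulation

There are $K\ge2$ tasks with risks $\mathcal L_k:\mathbb R^d\to\mathbb R$ and gradients $g_k=\nabla\mathcal L_k$.

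**Assumption 1.** *Each $\mathcal L_k$ is bounded below and has an $L$-Lipschitz gradient.*

**Definition 1** (TCI and GCD [1]). *With the single-task baselines trained to optimality,*

$$TCI_k(\theta)=\mathcal L_k(\theta)-\inf\mathcal L_k,\qquad F(\theta)=\sum_k TCI_k(\theta).$$

*For nonzero gradients, $GCD(g_i,g_j)=1-\cos\angle(g_i,g_j)$.*

**Definition 2** (Weighted run). *An $R$-weighted run is a sequence*

$$\theta_{t+1}=\theta_t-\mu\sum_k w_{t,k}\,g_k(\theta_t),\qquad w_{t,k}\in[1,R].$$

*The weights may depend on anything. The normalized step is $h=\mu L$, and a run of $T$ steps has horizon $S=hT$.*

### B. The Conflict Radius

A *conflict table* is a symmetric matrix $c\in[0,1]^{K\times K}$ with zero diagonal. It is *connected* if its positive entries form a connected graph. A run *obeys* $c$ if, at every iterate,

$$\langle g_i,g_j\rangle\ge-c_{ij}\|g_i\|\|g_j\|\qquad(i\ne j).\tag{1}$$

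For nonzero gradients this says $GCD(g_i,g_j)\le1+c_{ij}$.

Write $\operatorname{top}(\cdot)$ for the largest eigenvalue of a symmetric matrix.

**Definition 3** (Conflict radius). *For $A\subseteq[K]$, obtain $c^{A,R}$ from $c$ by multiplying each entry that joins $A$ to its complement by $(1+R)/(2\sqrt R)$. Set*

$$\rho(c,R)=\max_{A\subseteq[K]}\operatorname{top}(c^{A,R}).$$

### C. Conflicts Below the Threshold

Let $G_t^2=\sum_k\|g_k(\theta_t)\|^2$.

**Theorem 1.** *Suppose Assumption 1 holds, $\rho=\rho(c,R)<1$, and $h\le(1-\rho)/(K^2R)$. Every $R$-weighted run that obeys $c$ satisfies*

$$F(\theta_{t+1})\le F(\theta_t)-\tfrac12\mu(1-\rho)G_t^2.\tag{2}$$

*If the losses are convex and the run is infinite, then $F(\theta_t)\to0$.*

*Proof.* Put $n_k=\|g_k\|$ and $v=\sum_kw_kg_k$. By (1),

$$\langle\nabla F,v\rangle\ge\sum_kw_kn_k^2-\sum_{i\ne j}c_{ij}\frac{w_i+w_j}{2}n_in_j\ge(1-\rho)\sum_kw_kn_k^2.\tag{3}$$

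The second inequality is linear in $w$, so it suffices to check it for $w\in\{1,R\}^K$. There, put $z_k=\sqrt{w_k}\,n_k$ and $A=\{k:w_k=R\}$. The subtracted sum equals $z^\top c^{A,R}z\le\rho\|z\|^2$.

Also $\|v\|^2\le KR\sum_kw_kn_k^2$, and $F$ is $KL$-smooth. The descent lemma gives (2).

Hence $\sum_tG_t^2<\infty$. It follows that $\|\theta_t-\theta_0\|=O(\sqrt t)$ and that $\sqrt t\,G_t\to0$ along a subsequence. For convex losses and any $u$,

$$\mathcal L_k(\theta_t)-\mathcal L_k(u)\le G_t\|\theta_t-u\|,$$

and the right side tends to zero along that subsequence. So $F\to0$ along it, and $F(\theta_t)$ is monotone. ∎

## IV. Methodology

We prove the converse with two independent blocks of parameters. The *oscillator* is a fast periodic motion whose gradients satisfy (1) strictly. The *amplifier* is a slow motion that turns a small modulation of the weights into large losses. After rescaling, the oscillator determines the gradient angles and the amplifier determines the TCI.

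### A. Preliminaries and Notations

We use three standard facts; see [17], [18].

**(P1)** If $f$ is convex and $L'$-smooth and $\mu\le1/L'$, then $\theta\mapsto\theta^+=\theta-\mu\nabla f(\theta)$ is nonexpansive, and for every $z$,

$$\mu\,(f(\theta^+)-f(z))\le\tfrac12\|\theta-z\|^2-\tfrac12\|\theta^+-z\|^2.$$

**(P2)** If $f$ is convex and $\Lambda$-Lipschitz, its Moreau envelope $f^\varepsilon(x)=\min_y\{f(y)+\|x-y\|^2/(2\varepsilon)\}$ is convex, $\Lambda$-Lipschitz and $1/\varepsilon$-smooth. Moreover,

$$f-\varepsilon\Lambda^2/2\le f^\varepsilon\le f,\qquad \nabla f^\varepsilon(x)\in\partial f\big(x-\varepsilon\nabla f^\varepsilon(x)\big).$$

**(P3)** The largest eigenvalue of a connected nonnegative symmetric matrix is simple and has a positive eigenvector. It increases strictly when entries increase.

For a Gram matrix $M$, let

$$\chi_{ij}(M)=M_{ij}+c_{ij}\sqrt{M_{ii}M_{jj}}.$$

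Condition (1) reads $\chi_{ij}\ge0$. Each $\chi_{ij}$ is continuous, concave and positively homogeneous. The letter $C$ denotes constants that may change from line to line.

### B. The Oscillator

The first lemma finds a symmetry. At a critical configuration, inverting the weights and rescaling the gradients reverses the direction of every loss change and preserves all angles.

**Lemma 1.** *Let $R>1$, let $c$ be connected, and let $\rho(c,R)>1$. There are non-parallel vectors $\omega^\pm\in(1,R)^K$, positive definite matrices $M^\pm$, and $b\in\mathbb R^K$ such that:*

1. *$\chi_{ij}(M)>0$ for all $i\ne j$ and all $M$ in the segment $\Sigma=[M^+,M^-]$. If $K=2$, also $M_{12}<0$ on $\Sigma$.*
2. *$P^\pm=M^\pm-bb^\top$ is positive semidefinite with kernel $\operatorname{span}(\omega^\pm)$.*
3. *$b\cdot\omega^+>0>b\cdot\omega^-$.*

*Proof.* Choose a nonempty proper set $A$ and $R'\in(1,R)$ with $\operatorname{top}(c^{A,R'})>1$. By (P3), this eigenvalue also exceeds $\operatorname{top}(c)$.

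Subtract a small positive number from every off-diagonal entry of $c$, and call the result $\tilde c$. By continuity, $\operatorname{top}(\tilde c^{A,R'})$ still exceeds both $1$ and $\operatorname{top}(\tilde c)$, and it still has a positive eigenvector $p$. Put

$$c'=\tilde c/\operatorname{top}(\tilde c^{A,R'}),\qquad Z=I-c'.$$

Then $Z$ is positive definite with unit diagonal, $Z_{ij}>-c_{ij}$ for $i\ne j$, and $(c')^{A,R'}p=p$. For $K=2$, the last identity forces $Z_{12}<0$.

Choose $\alpha>1$ with $\alpha R'<R$. Let $\omega^+$ equal $\alpha R'$ on $A$ and $\alpha$ elsewhere, and let $\omega^-$ exchange these two values. Set

$$W=\operatorname{diag}(\omega^+),\qquad n_k=p_k/\sqrt{\omega_k^+},\qquad M^+_{ij}=n_in_jZ_{ij}.$$

The $i$th entry of $(WM^++M^+W)\mathbf 1$ is

$$2n_i\sqrt{\omega_i^+}\,\big(p-(c')^{A,R'}p\big)_i=0.$$

Hence $WM^+\mathbf 1=-M^+\omega^+$. Put $M^-=\nu WM^+W$ with $\nu>0$. Since $W\omega^-=\alpha^2R'\mathbf 1$, the vector $M^-\omega^-$ is a negative multiple of $M^+\omega^+$. We can therefore choose $\nu$ so that

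$$b:=\frac{M^+\omega^+}{\sqrt{\omega^+\cdot M^+\omega^+}}=-\frac{M^-\omega^-}{\sqrt{\omega^-\cdot M^-\omega^-}}.$$

Item 3 is immediate. Item 2 is the Cauchy–Schwarz inequality, with its equality case, for the inner products defined by $M^\pm$. Both $M^\pm$ have cosine matrix $Z$, so item 1 holds at the ends of $\Sigma$. It extends to $\Sigma$ because $\chi_{ij}$ is concave and $M_{12}$ is linear. ∎

Next we move periodically between $M^+$ and $M^-$. An abrupt transition could pass through severe conflict, so we split it among many small blocks that relax at different speeds.

**Lemma 2.** *In the setting of Lemma 1, let $U$ be an open neighborhood of $\Sigma$. There are strongly convex quadratics $\varphi_1,\dots,\varphi_K$, a periodic piecewise constant function $\omega(s)\in\{\omega^+,\omega^-\}$, and a periodic solution $z^*$ of*

$$\dot z=-\sum_k\omega_k(s)\nabla\varphi_k(z),\tag{4}$$

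*such that the Gram matrix of $(\nabla\varphi_k(z^*(s)))_k$ lies in $U$ for every $s$.*

*Proof.* By item 3 of Lemma 1, there are $\tau^\pm>0$ with $\tau^+b\cdot\omega^++\tau^-b\cdot\omega^-=0$. Let $\omega(s)$ alternate between $\omega^+$ and $\omega^-$ with these durations. For strongly convex quadratics the period map of (4) is a contraction, so there is a unique periodic solution. We define $\varphi_k$ as a sum over blocks of coordinates. The blocks evolve independently, and their Gram matrices add.

*A nearly flat block.* On one coordinate $\xi$, give task $k$ the loss $b_k\xi+\epsilon_0\xi^2/2$. Integrating (4) over a period gives $\int(\sum_k\omega_k)\,\xi\,ds=0$, so the periodic solution has a zero. Since $\frac{d}{ds}|\xi|\le|b\cdot\omega|$ almost everywhere, it is bounded independently of $\epsilon_0$. This block has Gram matrix $bb^\top+O(\epsilon_0)$.

*A switching block.* Choose vectors $(a_k^+)_k$ and $(a_k^-)_k$ in two orthogonal spaces, with Gram matrices $P^+$ and $P^-$. The differences $a_k^--a_k^+$ are linearly independent, because $\ker P^+\cap\ker P^-=\{0\}$. So some $\Delta$ satisfies $\langle a_k^--a_k^+,\Delta\rangle=1$ for all $k$. Let $\Pi$ be the orthogonal projection onto $\Delta^\perp$, and set

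$$H_k=(a_k^--a_k^+)(a_k^--a_k^+)^\top+\Pi,\qquad \psi_k(Y)=\langle a_k^+,Y\rangle+\tfrac12Y^\top H_kY.$$

Each $H_k$ is positive definite, $\nabla\psi_k(0)=a_k^+$, and $\nabla\psi_k(\Delta)=a_k^-$. Since $P^\pm\omega^\pm=0$, the equilibrium is $0$ under $\omega^+$ and $\Delta$ under $\omega^-$. The Gram matrices at these equilibria are $P^+$ and $P^-$.

*Many speeds.* Fix $m\ge1$ and $\Theta>1$. For $j=1,\dots,m$, add a block $y_j$ with losses $\psi_k(Y_j)/(m\Theta^j)$, where $Y_j=\sqrt m\,\Theta^jy_j$. Its gradients are $\nabla\psi_k(Y_j)/\sqrt m$, and

$$\dot Y_j=-\Theta^j\sum_k\omega_k(s)\nabla\psi_k(Y_j).$$

The norm of $Y_j$ decreases outside a ball that does not depend on $j,m,\Theta$. The periodic solutions therefore lie in that ball.

Let $s'$ be the time since the latest switch.

- If $\Theta^js'\ge\Theta^{1/2}$, exponential contraction puts $Y_j$ within $O(\Theta^{-1/2})$ of the current equilibrium.
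- If $\Theta^js'\le\Theta^{-1/2}$, then $Y_j$ has moved $O(\Theta^{-1/2})$ since the switch. At the switch it was exponentially close, in $\Theta$, to the previous equilibrium.

At most one $j$ is in neither case. So the total Gram matrix is always within $O(\epsilon_0+m^{-1}+\Theta^{-1/2})$ of

$$\{bb^\top+\vartheta P^++(1-\vartheta)P^-:0\le\vartheta\le1\}=\Sigma.$$

Take $\epsilon_0$ small and $m,\Theta$ large. ∎

### C. The Amplifier

Fix $\delta\in(0,1/2]$, and put

$$q=\frac{4+\delta}{4-\delta},\qquad u_n=\big(1+\delta(-1)^n,\ 1-\delta(-1)^n\big).$$

**Lemma 3.** *For every $N\ge1$ there are nonnegative convex $\Lambda$-Lipschitz functions $f_1,f_2$ on $\mathbb R^N$ with $\Lambda=C_\delta9^N$, times $0=s_0<\dots<s_N=H$ with $H\in[1/81,1]$, a continuous piecewise linear path $x(s)$, and vectors $\pi_{n,j}$ such that, on $(s_{n-1},s_n)$,*

$$\pi_{n,j}\in\partial f_j(x(s)),\qquad \dot x=-u_{n,1}\pi_{n,1}-u_{n,2}\pi_{n,2}.$$

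*The subgradient relations also hold at the endpoints. Moreover, $f_j(x(0))\le1$ and $f_j(x(H))\ge q^N/4$ for $j=1,2$.*

*Proof.* The pair of losses at the $m$th vertex of the path will be

$$p_m=\tfrac14q^m\big(2-(-1)^m,\ 2+(-1)^m\big).$$

Then $u_n\cdot p_m=q^m\big(1-\tfrac\delta2(-1)^{n-m}\big)$. Since $\tfrac\delta2(q+1)=2(q-1)$,

$$u_n\cdot(p_{m-1}-p_m)=q^mD(n-m),\qquad D(l)=(1-1/q)\big(2(-1)^l-1\big).\tag{5}$$

Consider the $N\times N$ matrix with entries $9^{-|n-m|}D(n-m)$. Its diagonal entries equal $1-1/q$. In each row, the absolute values of the other entries sum to at most $\frac34(1-1/q)$. Its least eigenvalue is therefore at least $(1-1/q)/4$, and it is the Gram matrix of a basis $e_1,\dots,e_N$ of $\mathbb R^N$.

Let $r=81/q\in[63,81]$, and define

$$v_n=9^ne_n,\qquad s_n-s_{n-1}=r^{-n},\qquad x_0=0,\qquad x_n=x_{n-1}-r^{-n}v_n.$$

Let $x(s)$ interpolate the points $x(s_n)=x_n$ linearly. Put $V_n(x)=u_n\cdot p_n+\langle v_n,x-x_n\rangle$.

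For $m\le n$ we have $\langle v_n,v_m\rangle=81^mD(n-m)$, so (5) gives $V_n(x_m)=u_n\cdot p_m$ for $0\le m\le n$. For $m>n$,

$$V_n(x_m)=q^n\Big(1-\tfrac\delta2-\sum_{i=1}^{m-n}r^{-i}D(i)\Big)\le q^n\Big(1-\tfrac\delta2+\tfrac{3(q-1)}{62}\Big)\le q^{n+1}\big(1-\tfrac\delta2\big)\le u_n\cdot p_m.$$

Thus $\Gamma_{n,m}=u_n\cdot p_m-V_n(x_m)$ lies in $[0,Cq^m]$ and vanishes for $m\le n$.

The points $x_0,\dots,x_N$ are affinely independent, so we may define affine functions by

$$\ell_{n,j}(x_m)=p_{m,j}-\Gamma_{n,m}/2.$$

Set $\pi_{n,j}=\nabla\ell_{n,j}$ and $f_j=\max(0,\ell_{1,j},\dots,\ell_{N,j})$. Then $f_j(x_m)=p_{m,j}$.

The minorant $\ell_{n,j}$ equals $f_j$ at $x_{n-1}$ and $x_n$, and hence on the segment between them. So $\pi_{n,j}$ is a subgradient on that segment. Since $u_{n,1}+u_{n,2}=2$, we have $\sum_ju_{n,j}\ell_{n,j}=V_n$, and therefore $\sum_ju_{n,j}\pi_{n,j}=v_n=-\dot x$.

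Finally,

$$|\langle\pi_{n,j},e_m\rangle|=9^{-m}r^m\,|\ell_{n,j}(x_m)-\ell_{n,j}(x_{m-1})|\le C9^m.$$

The eigenvalue bound gives $\|\pi_{n,j}\|\le C_\delta9^N$. ∎

### D. Theoretical Analysis Above the Threshold

**Theorem 2.** *Let $R>1$, and let $c$ be a connected table with $\rho(c,R)>1$. There are $\gamma,h_0,S_0>0$, depending only on $c$ and $R$, with the following property.*

*For every $S\ge S_0$ there are convex losses satisfying Assumption 1, in dimension $O(\log S)$, and a point $\theta_0$ with $F(\theta_0)\le1$. For every $T\ge S/h_0$, some run from $\theta_0$ with step $\mu=S/(LT)$ and weights in $\{1,R\}$ obeys $c$ and satisfies*

$$TCI_k(\theta_T)\ge S^\gamma\qquad\text{for every task }k.$$

If $c$ is not connected, apply the theorem to a component of radius greater than $1$ and give the other tasks zero loss. Then $F(\theta_T)\ge S^\gamma$.

*Proof.* Apply Lemma 2 with a neighborhood $U$ on which all the strict inequalities in item 1 of Lemma 1 hold. Let $\bar\omega_k$ be the time average of $\omega_k$. We will fix a small $\delta$ in Step 2. Apply Lemma 3 with this $\delta$ and $N=\lfloor\frac14\log_{10}S\rfloor$. Constants below do not depend on $S$ or $T$.

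*Step 1: the tasks and weights.* Put task $1$ in group $1$ and all other tasks in group $2$. Let $j(k)$ be the group of task $k$, and let $K_j$ be the size of group $j$. With $\varepsilon=\sigma^{-2}$, define

$$\mathcal L_k(x,y)=\frac{f^\varepsilon_{j(k)}(x)}{K_{j(k)}\,\bar\omega_k}+\varphi_k(\sigma y),\qquad\theta_0=\big(x(0),\,z^*(0)/\sigma\big).$$

These losses are convex, bounded below, and $L$-smooth with $L=C_1\sigma^2$. Here $C_1\ge1$ depends only on the oscillator. Choose $\sigma^2=S/(C_1H)$. Then $\mu T=H$, $\varepsilon\le C/S$, and $\tilde h:=\mu\sigma^2=h/C_1$. We take $h_0\le1$, so $\mu\le\varepsilon$.

Let $n(s)=n$ for $s\in[s_{n-1},s_n)$, and define the target weights

$$\hat w_k(s)=\omega_k(\sigma^2s)\,u_{n(s),j(k)}.$$

They lie in $[1,R]$ for small $\delta$. Define the rounding error

$$E_{t,k}=\mu\sum_{i<t}w_{i,k}-\int_0^{\mu t}\hat w_k(s)\,ds.$$

Choose $w_{t,k}=R$ if $E_{t,k}\le0$, and $w_{t,k}=1$ otherwise. By induction, $|E_{t,k}|\le R\mu$. Write the resulting iterates as $\theta_t=(X_t,z_t/\sigma)$.

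*Step 2: the run obeys $c$.* We have

$$z_{t+1}=z_t-\tilde h\sum_kw_{t,k}\nabla\varphi_k(z_t).$$

For small $\tilde h$, every map of this form with weights in $[1,R]$ is a $(1-\alpha_0\tilde h)$-contraction, for a fixed $\alpha_0>0$. In particular, $z_t$ stays bounded.

Put $\tilde z_t=z_t+\sigma^2\sum_kE_{t,k}\nabla\varphi_k(z_t)$, so that $\tilde z_t=z_t+O(\tilde h)$. Let $\tilde w_t$ be the average of $\hat w$ over $[\mu t,\mu(t+1)]$. Substitution gives

$$\tilde z_{t+1}=\tilde z_t-\tilde h\sum_k\tilde w_{t,k}\nabla\varphi_k(\tilde z_t)+O(\tilde h^2).$$

By (4), the sequence $z^*(t\tilde h)$ satisfies the same recursion with error $O(\tilde h^2+\delta\tilde h)$. Contraction yields

$$\|z_t-z^*(t\tilde h)\|\le C(\tilde h+\delta)\qquad(0\le t\le T),$$

where $C$ does not depend on $\delta$. Fix $\delta$ and $h_0$ so small that the Gram matrices of $(\nabla\varphi_k(z_t))_k$ stay in a fixed compact subset of $U$.

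The Gram matrix of the full task gradients, divided by $\sigma^2$, differs from this one by $O(\Lambda^2\varepsilon)$. That quantity tends to zero as $S\to\infty$. So for large $S$,

$$\sigma^{-2}\big(\langle g_i(\theta_t),g_j(\theta_t)\rangle\big)_{ij}\ \text{ stays in a fixed compact subset of }U.\tag{6}$$

In particular, the run obeys $c$.

*Step 3: the slow block follows the amplifier.* Its recursion is

$$X_{t+1}=X_t-\mu\sum_{j=1}^2\tilde u_{t,j}\nabla f_j^\varepsilon(X_t),\qquad \tilde u_{t,j}=\sum_{k:\,j(k)=j}\frac{w_{t,k}}{K_j\bar\omega_k}\in[0,R].$$

Compare it with

$$\hat X_t=x(0)-\mu\sum_{i<t}\sum_j\tilde u_{i,j}\,\pi_{n(\mu i),j}.$$

For each $(n,j)$, the coefficients of $\pi_{n,j}$ in $\hat X_t$ and in $x(\mu t)$ differ by $O(\varepsilon)$. Indeed, rounding and the ends of the phase contribute $O(\mu)$, and one incomplete period of $\omega(\sigma^2s)$ contributes $O(\sigma^{-2})$. Thus

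$$\|\hat X_t-x(\mu t)\|\le CN\Lambda\varepsilon.\tag{7}$$

Let $Q_j=\nabla f_j^\varepsilon(X_t)-\pi_{n(\mu t),j}$, so $\|Q_j\|\le2\Lambda$. By (P2) and the monotonicity of $\partial f_j$,

$$\langle Q_j,X_t-x(\mu t)\rangle\ge\varepsilon\langle Q_j,\nabla f_j^\varepsilon(X_t)\rangle\ge-2\varepsilon\Lambda^2.$$

Now $X_{t+1}-\hat X_{t+1}=X_t-\hat X_t-\mu\sum_j\tilde u_{t,j}Q_j$. Expanding the square and using (7) and $\mu\le\varepsilon$ gives

$$\|X_{t+1}-\hat X_{t+1}\|^2\le\|X_t-\hat X_t\|^2+C\mu N\Lambda^2\varepsilon.$$

Summing over $t$ and using (7) again, $\|X_T-x(H)\|\le C\Lambda\sqrt{N\varepsilon}$. Since $S\ge10^{4N}$,

$$f_j^\varepsilon(X_T)\ge\tfrac14q^N-C\Lambda^2\sqrt{N\varepsilon}\ge\tfrac14q^N-C\sqrt N\,(81/100)^N.$$

*Step 4: the task conflicts.* The losses are separable in $x$ and $y$, and $0\le\inf f_j^\varepsilon\le f_j^\varepsilon(x(0))\le1$. Hence $F(\theta_0)\le C$, while $TCI_k(\theta_T)\ge q^N/C$ for large $S$.

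Divide all losses by a constant to make $F(\theta_0)\le1$, and multiply $\mu$ by the same constant. This changes neither the iterates nor $h$ and $S$. Since $\ln q\ge\delta/2$, we have $q^N\ge S^{\delta/19}/q$. The theorem follows with $\gamma=\delta/20$. ∎

Polynomial growth is the most that can occur, whatever the angles are.

**Proposition 1.** *For convex losses satisfying Assumption 1 and $h\le1/(KR)$, every $R$-weighted run satisfies*

$$F(\theta_T)\le4(1+KRS)^{(R-1)/(R+1)}F(\theta_0).$$

*Proof.* Put $h'=Kh\le1$. Apply (P1) to $\sum_kw_{t,k}TCI_k$, which lies between $F$ and $RF$:

$$\tfrac{KL}2\|\theta_{t+1}-z\|^2\le\tfrac{KL}2\|\theta_t-z\|^2+h'\big(RF(z)-F(\theta_{t+1})\big).$$

Define

$$A_t=1+(R+1)h'(T-t),\qquad\kappa_t=\frac{h'}{A_{t+1}+h'},\qquad z_0=\theta_0,\qquad z_{t+1}=\frac{z_t+\kappa_t\theta_{t+1}}{1+\kappa_t},$$

and $\Phi_t=A_tF(z_t)+\frac{KL}2\|\theta_t-z_t\|^2$. We have $A_{t+1}\kappa_t(1+\kappa_t)\le h'$ and $A_{t+1}(1+\kappa_t)+Rh'\le A_t$. Convexity of $F$ then gives $(1+\kappa_t)^2\Phi_{t+1}\le\Phi_t$.

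By Bernoulli's inequality, $(1+\kappa_t)^{R+1}\ge(A_t+1)/(A_{t+1}+1)$. Therefore

$$\Phi_T\le\Big(\frac2{A_0+1}\Big)^{2/(R+1)}A_0F(\theta_0).$$

Since $F$ is nonnegative and $KL$-smooth, $\|\nabla F\|^2\le2KLF$. Hence $F(\theta_T)\le2F(z_T)+KL\|\theta_T-z_T\|^2=2\Phi_T$. Finally, $(A_0+1)/2\le1+KRS$. ∎

## V. Theoretical Analysis of MoCoGrad

In Theorem 2 we chose the weights. Here MoCoGrad chooses them.

We use Algorithm 1 of [1] with three conventions. Corrections from several conflicting partners are summed. Each momentum is updated once per step, from the raw gradient. A correction with zero momentum is omitted. With $\lambda\in(0,1]$, $\beta\in[0,1)$ and initial momenta $m_k=0$, a step is

$$\theta_{t+1}=\theta_t-\mu\sum_k\Big(g_k+\lambda\deg_k\frac{\|g_k\|}{\|m_k\|}m_k\Big),\qquad\text{then}\quad m_k\leftarrow\beta m_k+(1-\beta)g_k.$$

Here $\deg_k$ is the number of tasks $i$ with $\langle g_i,g_k\rangle<0$.

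**Lemma 4.** *Under Assumption 1, there are $C,h_1>0$, depending only on $K$ and $\beta$, such that for $h\le h_1$,*

$$\theta_{t+1}=\theta_t-\mu\Big(\sum_kw_{t,k}g_k+e_t\Big),\qquad\|e_t\|\le ChG_t,\qquad|G_{t+1}-G_t|\le ChG_t.$$

*Here $w_{0,k}=1$, and $w_{t,k}=1+\lambda\deg_k$ for $t\ge1$.*

*Proof.* A step has length at most $C\mu G_t$, so each gradient changes by at most $ChG_t$. This proves the last inequality. It also gives

$$\|g_k(\theta_t)-g_k(\theta_{t-i})\|\le Ch\,i\,(1-Ch)^{-i}G_t.$$

There is no correction at $t=0$. For $t\ge1$, the vector $\hat m_k=m_k/(1-\beta^t)$ is a convex combination of past gradients, with coefficient at most $\beta^{i-1}$ at lag $i$. If $1-Ch\ge(1+\beta)/2$, summing over lags gives $\|\hat m_k-g_k\|\le C'hG_t$. Finally,

$$\Big\|\frac{\|g_k\|}{\|m_k\|}m_k-g_k\Big\|\le2\|\hat m_k-g_k\|,$$

and this bound also holds when the correction is omitted. ∎

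Let $c(a,\eta)$ be the table with $c_{12}=c_{21}=a$ and all other off-diagonal entries equal to $\eta$. Put

$$R_\lambda=\frac{1+\lambda(K-1)}{1+\lambda},\qquad a^*=\frac{2\sqrt{R_\lambda}}{1+R_\lambda}.$$

For $K\ge3$ we have $a^*<1$.

**Theorem 3.** *Let $K\ge3$, $\lambda\in(0,1]$ and $\beta\in[0,1)$. Consider convex losses satisfying Assumption 1.*

1. *If $a<a^*$, there are $\eta,h_0>0$ such that $F$ decreases to zero along every infinite MoCoGrad run that has $h\le h_0$ and obeys $c(a,\eta)$.*
2. *If $a^*<a\le1$, there is $\gamma>0$ with the following property. For every $\eta\in(0,1]$, all large $S$, and all $T$ large enough in terms of $S$, there are losses and a starting point for which MoCoGrad with $\mu=S/(LT)$ obeys $c(a,\eta)$ and*

$$F(\theta_0)\le1,\qquad TCI_1(\theta_T)\ge S^\gamma,\qquad TCI_2(\theta_T)\ge S^\gamma.$$

*Proof.* *Part 1.* The weights in Lemma 4 lie in $[1,K]$. When tasks $1$ and $2$ conflict, the ratio of their weights lies in $[1/R_\lambda,R_\lambda]$. When they do not, their cross term is nonnegative. The computation in (3) therefore gives

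$$\Big\langle\nabla F,\sum_kw_kg_k\Big\rangle\ge(1-a/a^*-K^2\eta)\sum_kw_k\|g_k\|^2.$$

Choose $\eta$ so that the factor is positive. The error $e_t$ and the second-order term change $F$ by $O(\mu hG_t^2)$. For small $h$ we obtain (2) with a different positive constant, and the proof of Theorem 1 applies.

*Part 2.* Apply Theorem 2 to two tasks, with $c_{12}=a$, ratio $R_\lambda$ and horizon $(1+\lambda)S$. The radius is $a/a^*>1$. Call the result the *reference run*. It can be written with step $\mu$ and weights in $\{1+\lambda,\ 1+\lambda(K-1)\}$.

Its losses do not depend on $T$. By (6), its two gradients always conflict and satisfy (1), with margins independent of $T$. Constants below may depend on $S$ and on these losses, but not on $T$.

We add $K-2$ negligible tasks that make MoCoGrad select the reference weights. Introduce coordinates $y_0,y_1,y_2$, initially zero. Add $\frac\iota2(y_k-1)^2$ to the loss of task $k=1,2$. Give every other task the convex loss

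$$B(y)=\frac\iota2(y_0-1)^2+\sum_{t=1}^{T-1}\frac{\zeta^{T-t}}2\Big(y_0+\zeta(\varsigma_{t,1}y_1+\varsigma_{t,2}y_2)-b_t\Big)_+^2.$$

Take $\iota$ small, then $T$ large, then $\zeta$ small compared with $\mu\iota$ and $\eta\iota$. All tasks remain $L$-smooth. Set $\varsigma_{t,k}=1$ if task $k$ has the larger reference weight at time $t$, and $\varsigma_{t,k}=-1$ otherwise.

We choose the offsets $b_t$ inductively, so that term $t$ and its gradient vanish at all earlier iterates. The induction hypothesis is that, at all earlier times, $\|y\|_\infty\le1/2$ and, apart from time $0$, tasks $1$ and $2$ received the reference weights.

*Tracking.* By Lemma 4, $G_t\le e^{CS}G_0$, and the accumulated momentum error is $O(h)$. The first step contributes a further $O(h)$. By (P1), the original coordinates at time $t$ are within $O(h)$ of the reference run. The $y$-gradients so far are $O(\iota)$, so $\|y\|_\infty=O(\iota+h)\le1/2$ at time $t$. Tasks $1$ and $2$ therefore still conflict and satisfy (1).

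*Choosing $b_t$.* So far $\partial_{y_0}B\le-\iota/4$, and no gradient or momentum has had a positive $y_0$-component. Thus $y_0$ has increased by at least $\mu\iota/4$ per step. For $\zeta\le\mu\iota/16$, the form

$$y_0+\zeta(\varsigma_{t,1}y_1+\varsigma_{t,2}y_2)$$

has increased by at least $\mu\iota/8$ per step. Let $b_t$ be its current value minus $\mu\iota/8$. Then term $t$ does not affect the earlier steps.

*The resulting weights.* At time $t$, for $k=1,2$,

$$\partial_{y_k}B=\zeta^{T-t+1}\big(\varsigma_{t,k}\,\mu\iota/8+O(\zeta)\big),\qquad\langle g_k,\nabla B\rangle=\iota(y_k-1)\,\partial_{y_k}B.$$

So task $k$ conflicts with all the added tasks if $\varsigma_{t,k}=1$, and with none otherwise. Its degree is $K-1$ or $1$ respectively, which gives the reference weight. This closes the induction.

At every iterate, the cosine between an added task and an original task is $O(\zeta/\iota)$, and the cosine between two added tasks is $1$. Hence the run obeys $c(a,\eta)$.

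Finally, $F(\theta_0)\le1+K\iota/2$, and $TCI_k(\theta_T)\ge((1+\lambda)S)^\gamma-O(h)$ for $k=1,2$. Divide the losses by $1+K\iota/2$ and rescale the step as before. ∎

The convergence argument in [1] is written for two tasks and concludes that each loss is nonincreasing (Eq. (15) there). Under the conventions above, Theorem 3 shows that this conclusion fails for $K\ge3$, even for the sum of the losses and at arbitrarily small steps.

## VI. Analysis

### A. Effect of the Number of Tasks

**Corollary 1.** *Suppose all off-diagonal entries of $c$ equal $a$. Then $\rho(c,R)=a/(GCD^*-1)$, where*

$$GCD^*=1+\frac{2}{K-2+\sqrt{K^2+\lfloor K^2/4\rfloor(R-1)^2/R}}.$$

*Proof.* Let $|A|=m$ and $\kappa=(1+R)/(2\sqrt R)$. The Perron vector of $c^{A,R}$ is constant on $A$ and on its complement. On such vectors, $I+c^{A,R}/a$ acts as

$$\begin{pmatrix}m&\kappa(K-m)\\ \kappa m&K-m\end{pmatrix}.$$

Its largest eigenvalue is $\frac12\big(K+\sqrt{K^2+m(K-m)(R-1)^2/R}\big)$, which is maximized at $m=\lfloor K/2\rfloor$. ∎

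TABLE I. The critical degree $GCD^*$, computed from Corollary 1.

| | $R=1$ | $R=2$ | $R=10$ |
|---|---|---|---|
| $K=2$ | 2.000 | 1.943 | 1.575 |
| $K=3$ | 1.500 | 1.481 | 1.332 |
| $K=9$ | 1.125 | 1.121 | 1.089 |

The customary boundary $GCD=1$ is the limit as $K\to\infty$ or $R\to\infty$. For finite $K$ and $R$, a definite amount of conflict is harmless.

### B. Fixed and Dynamic Weights

Plain joint training has $R=1$ and radius $\operatorname{top}(c)$. With small steps it never increases $F$, but it can stall at positive TCI once $\operatorname{top}(c)\ge1$.

To see this, take unit vectors $e_k$ with Gram matrix $I-c/\operatorname{top}(c)$, and let $n\ne0$ be a nonnegative null vector of that matrix. For $\mathcal L_k(\theta)=\frac12\|\theta+n_ke_k\|^2$, the constant run $\theta_t=0$ obeys $c$ and has $F>0$.

For $R>1$ this gives three regimes, for small-step runs on convex tasks that obey $c$.

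| Conflict table | Equal fixed weights | Weights varying in $[1,R]$ |
|---|---|---|
| $\rho(c,R)<1$ | $F\to0$ | $F\to0$ |
| $\operatorname{top}(c)<1<\rho(c,R)$ | $F\to0$ | $F$ can grow polynomially |
| $\operatorname{top}(c)\ge1$ | $F$ can stall but cannot grow | $F$ can grow polynomially |

In the middle regime, a level of conflict that is harmless for joint training permits unbounded amplification once the weights move.

### C. Scope

The lower bounds are worst-case statements. The instances depend on the horizon, and we have not optimized the exponent $\gamma$, which our proof makes small near the threshold. TCI is measured on the risks being optimized, so finite-sample generalization is outside the model. The tables bound opposition between gradients and make no use of guaranteed positive alignment. We do not decide the critical cases $\rho=1$ and $a=a^*$.

## VII. Conclusions

For smooth convex tasks trained with exact gradients, small steps and bounded dynamic weights, one eigenvalue gives the threshold at which bounds on gradient conflict stop controlling task conflict. Below $1$, the total TCI decreases to zero. Above $1$, reweighting can multiply it by a power of the horizon while every bound is respected. MoCoGrad has the same kind of transition for three or more tasks with one dominant conflicting pair. The optimal growth exponent and the effect of guaranteed positive alignment remain open.
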